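# Local Variational Approximation for $L_1$ Regularization: A Sharp Accuracy Bound for Arbitrary Design Matrices

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The regularization parameter of the lasso is often chosen by maximizing a lower bound $\underline Z(\lambda)$ of the marginal likelihood $Z(\lambda)$, supplied by the local variational approximation (LVA). We ask how much marginal likelihood this choice can lose. For every design matrix with $d$ columns and all data, we prove that $Z(\lambda)\le c_*^{-d}\underline Z(c_*\lambda)$, where $c_*=\sqrt{1-e/(2\pi)}$ is the best possible constant. The worst-case Bayes factor between the exact and the approximate empirical Bayes estimates is at most $c_*^{-d}$, and it exceeds $0.87\,c_*^{-d}$ for large $d$. In contrast, the ratio of the two estimates, which is below 2 in the one-parameter model, is unbounded for every $d\ge2$. The upper bound extends to group and total variation penalties.

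**key words:** *lasso, empirical Bayes, local variational approximation, marginal likelihood, Brascamp–Lieb inequality*

## 1. Introduction

The lasso [1] is the posterior mode of a linear model with a Laplace prior, so its regularization parameter can be estimated by maximizing the marginal likelihood [2]. This integral has no closed form for a general design matrix. The local variational approximation (LVA) bounds each Laplace factor from below by a Gaussian function and maximizes the resulting Gaussian integral instead [3], [4].

Yoshida and Watanabe [5] compared the two procedures in the one-parameter model. They proved that the exact estimate $\hat\lambda$ and the approximate estimate $\hat\lambda_{\rm LVA}$ are infinite for the same data, and that $\hat\lambda<2\hat\lambda_{\rm LVA}$ otherwise. They also found $\hat\lambda_{\rm LVA}<\hat\lambda$ asymptotically and numerically. Their later work [6] treats the exact estimator for other regularizers.

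For general designs, the optimization in the LVA at a fixed $\lambda$ is known to be a convex problem [4]. Its error has been expressed by divergence measures, along with a data-dependent upper bound of the marginal likelihood [7], and its value never exceeds the best Gaussian Kullback–Leibler bound [8]. Mean-field approximations have asymptotic guarantees under conditions on the design [9], [10], and the bias of variationally chosen hyperparameters has been studied for Gaussian priors [11]. We know of no earlier bound on the loss of the LVA that is uniform over designs and data.

In this paper, we determine this loss up to a constant factor. The key fact is that the LVA lower bound becomes an upper bound when the penalty is weakened by the universal factor $c_*=0.7532\ldots$. The method is adapted from Ball [12], who combined Lewis's position [13] with the Brascamp–Lieb inequality [14] to bound volumes in subspaces of $L_p$. Here the fixed point of the LVA plays the role of Lewis's position. Ball's setting corresponds to a constant likelihood. Data move the posterior away from the origin, and this changes both the constant and the extremal examples.

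Section 2 defines the model. Section 3 proves the upper bound, and Sect. 4 derives the worst-case accuracy of the estimator. Section 5 gives a numerical illustration, Sect. 6 discusses extensions, and Sect. 7 concludes.

## 2. Lasso Model and Local Variational Approximation

A *data set* consists of a nonzero matrix $\Phi\in\mathbb R^{n\times d}$ and a vector $y\in\mathbb R^n$, with $n$ arbitrary. The noise variance is known and standardized to one, so the likelihood is
$$L(w)\propto\exp\left(-\tfrac12\|y-\Phi w\|^2\right).$$
Its constant factor affects none of our statements, and we choose it freely. Under independent Laplace priors, the marginal likelihood is
$$Z(\lambda)=\Big(\frac\lambda2\Big)^d\int L(w)\,e^{-\lambda\|w\|_1}dw. \tag{1}$$

For $\xi>0$, put $Q(t,\xi)=t^2/(2\xi)+\xi/2$, so that $Q(t,\xi)\ge|t|$. The LVA is
$$\underline Z_\xi(\lambda)=\Big(\frac\lambda2\Big)^d\int L(w)\,e^{-\lambda\sum_jQ(w_j,\xi_j)}dw,\qquad \underline Z(\lambda)=\sup_{\xi\in(0,\infty)^d}\underline Z_\xi(\lambda). \tag{2}$$

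Let $G(\gamma)$ be the mean of $L$ under $\mathcal N(0,\operatorname{diag}\gamma)$. It is proportional to the density of $\mathcal N(0,I+\Phi\operatorname{diag}(\gamma)\Phi^\top)$ at $y$. Define
$$\kappa(\tau)=\sqrt{\frac{\pi\tau}2}\,e^{-\tau/2},\qquad c_0=\max_\tau\kappa(\tau)=\kappa(1)=\sqrt{\frac{\pi}{2e}}=0.7601\ldots.$$
With $\gamma_j=\xi_j/\lambda$, and with a vector $T$ of independent standard exponential variables, we have
$$\underline Z_\xi(\lambda)=G(\gamma)\prod_{j=1}^d\kappa(\lambda^2\gamma_j),\qquad Z(\lambda)=\mathbb E\,G(2T/\lambda^2). \tag{3}$$
The first identity normalizes the Gaussian factors in (2). The second is the scale mixture representation of the Laplace distribution [2].

The function $G$ is bounded and continuous, and $\kappa$ vanishes at $0$ and $\infty$. Writing $\gamma=\tau/\lambda^2$ in (3), we see that $Z$ and $\underline Z$ tend to $0$ as $\lambda\to0$ and are continuous on $(0,\infty]$, with
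$$Z(\infty)=L(0),\qquad \underline Z(\infty)=c_0^dL(0). \tag{4}$$
Hence the estimators
$$\hat\lambda\in\operatorname*{argmax}_{0<\lambda\le\infty}Z(\lambda),\qquad \hat\lambda_{\rm LVA}\in\operatorname*{argmax}_{0<\lambda\le\infty}\underline Z(\lambda)$$
exist. All results below hold however ties are broken.

## 3. Upper Bound of the Marginal Likelihood

**Theorem 1 (Main Result):** Let
$$c_*=\sqrt{1-\frac e{2\pi}}=0.7532\ldots.$$
For every data set and every $\lambda>0$,
$$\underline Z(\lambda)\le Z(\lambda)\le c_*^{-d}\,\underline Z(c_*\lambda). \tag{5}$$
For each $d$, the second inequality fails for some data set if $c_*$ is replaced by any larger constant.

The factor $c_*^{-d}$ only restores the normalizing constant of the prior. Thus (5) says that the whole error of the LVA is covered by reducing the penalty by about a quarter. Some change of $\lambda$ is necessary, since the proof also shows that $Z(\lambda)/\underline Z(\lambda)$ is unbounded over data sets even for $d=1$.

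(Proof of Theorem 1)

For later use, we treat a more general penalty. Let $\ell_1,\dots,\ell_p\in\mathbb R^d$ be nonzero vectors such that $\Phi^\top\Phi+\sum_j\ell_j\ell_j^\top$ is positive definite. Define the finite integrals
$$J(\lambda)=\int L(w)e^{-\lambda\sum_j|\ell_j^\top w|}dw,\qquad \underline J_\xi(\lambda)=\int L(w)e^{-\lambda\sum_jQ(\ell_j^\top w,\xi_j)}dw,$$
and let $\underline J=\sup_\xi\underline J_\xi$.

If some $\xi_j$ tends to $0$ or $\infty$, the second integrand tends to zero almost everywhere, and it is dominated by the first. The supremum is therefore attained. At a maximizer $\xi$, let $q$ be the Gaussian density proportional to the integrand. Let $m_j$ and $s_j^2$ be the mean and variance of $\ell_j^\top W$ for $W\sim q$. Differentiation in $\xi_j$ gives the fixed-point equation
$$\xi_j^2=m_j^2+s_j^2. \tag{6}$$

**Lemma 1:** Let $0<c\le1$, and let $\xi_j,m_j,s_j$ be obtained from a maximizer of $\underline J_\xi(c\lambda)$. Put $\rho_j=s_j/\xi_j$ and $\theta_j=c\lambda s_j^2/\xi_j$. Then
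$$J(\lambda)\le\underline J(c\lambda)\prod_{j=1}^p\left(\sqrt{\frac{2e}\pi}\;\frac{c\rho_j}{1-c^2+c^2\rho_j^2}\right)^{\theta_j}. \tag{7}$$

(Proof of Lemma 1)

We use the geometric Brascamp–Lieb inequality [12], [14]. It states that if unit vectors $u_j\in\mathbb R^d$ and numbers $\theta_j>0$ satisfy $\sum_j\theta_ju_ju_j^\top=I$, then for all nonnegative integrable functions $f_j$ on $\mathbb R$,
$$\int_{\mathbb R^d}\prod_jf_j(u_j^\top x)^{\theta_j}dx\le\prod_j\Big(\int_{\mathbb R}f_j\Big)^{\theta_j}.$$
If only $\sum_j\theta_ju_ju_j^\top\preceq I$, then for $X\sim\mathcal N(0,I)$ and $g_j\ge0$ it implies
$$\mathbb E\prod_jg_j(u_j^\top X)^{\theta_j}\le\prod_j\big\{\mathbb E\,g_j(u_j^\top X)\big\}^{\theta_j}. \tag{8}$$
To obtain (8), complete the sum to $I$ by the spectral decomposition of the difference, give the added terms $g_j=1$, and let $f_j$ be $g_j$ times the standard normal density.

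The covariance matrix $\Sigma$ of $q$ satisfies
$$\Sigma^{-1}=\Phi^\top\Phi+\sum_j\frac{c\lambda}{\xi_j}\ell_j\ell_j^\top. \tag{9}$$
The vectors $u_j=\Sigma^{1/2}\ell_j/s_j$ have unit length. Multiplying (9) by $\Sigma^{1/2}$ on both sides gives $\sum_j\theta_ju_ju_j^\top\preceq I$. Moreover, we may write $\ell_j^\top W=m_j+s_ju_j^\top X$ simultaneously for all $j$.

By the definitions of $q$ and $\theta_j$,
$$\frac{J(\lambda)}{\underline J(c\lambda)}=\mathbb E\prod_jh_j(\ell_j^\top W)^{\theta_j},\qquad h_j(t)=\exp\left(\frac{t^2+\xi_j^2}{2s_j^2}-\frac{\xi_j|t|}{cs_j^2}\right).$$
The quadratic term of $h_j$ cancels that of the density of $\mathcal N(m_j,s_j^2)$. Since $\xi_j/c>|m_j|$, we obtain
$$\begin{aligned}
\mathbb E\,h_j(\ell_j^\top W)&=\frac{e^{(\xi_j^2-m_j^2)/(2s_j^2)}}{\sqrt{2\pi}\,s_j}\int\exp\left(\frac{m_jt-\xi_j|t|/c}{s_j^2}\right)dt\\
&=\sqrt{\frac{2e}\pi}\,\frac{c\,s_j\xi_j}{\xi_j^2-c^2m_j^2}
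=\sqrt{\frac{2e}\pi}\,\frac{c\rho_j}{1-c^2+c^2\rho_j^2},
\end{aligned}$$
where the last two equalities use (6). Now (8) gives (7). □

Since $1-c^2+c^2\rho^2\ge2c\rho\sqrt{1-c^2}$, each bracket in (7) is at most $\{e/(2\pi(1-c^2))\}^{1/2}$. This equals $1$ at $c=c_*$. Together with $Q(t,\xi)\ge|t|$, it yields
$$\underline J(\lambda)\le J(\lambda)\le\underline J(c_*\lambda). \tag{10}$$
Taking the coordinate vectors as the $\ell_j$ and multiplying by $(\lambda/2)^d$ proves (5).

For optimality, let $0<a<1$, $\Phi=\epsilon I$ and $y_j=a/\epsilon$, so that $L(w)=\prod_je^{aw_j-\epsilon^2w_j^2/2}$. As $\epsilon\to0$,
$$J(1)\to\Big(\frac2{1-a^2}\Big)^d.$$
For $c>a$, dropping the term in $\epsilon$ gives
$$\underline J(c)\le\Big\{\sup_{\gamma>0}\sqrt{2\pi\gamma}\,e^{-(c^2-a^2)\gamma/2}\Big\}^d=\Big\{\frac{2\pi}{e(c^2-a^2)}\Big\}^{d/2}.$$
For $a^2=1-e/\pi$, the first quantity is $(2\pi/e)^d$, and the second is strictly smaller whenever $c>c_*$. This proves optimality. Taking instead $c=1$ and $a\to1$ shows that $Z(1)/\underline Z(1)$ is unbounded. □

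Lemma 1 also bounds the error at the same $\lambda$ by quantities that the LVA already computes.

**Corollary 1:** Let $m_j$ and $s_j^2$ be the mean and variance of $w_j$ under the optimized LVA posterior at $\lambda$. Then
$$\log\frac{Z(\lambda)}{\underline Z(\lambda)}\le\frac\lambda2\sum_j\frac{s_j^2}{\sqrt{m_j^2+s_j^2}}\log\left\{\frac{2e}\pi\Big(1+\frac{m_j^2}{s_j^2}\Big)\right\}\le\frac\lambda2\sum_js_j. \tag{11}$$

The first inequality is (7) with $c=1$. The second follows from $\rho\log(B/\rho)\le B/e<1/2$ for $B=\sqrt{2e/\pi}$.

## 4. Accuracy of the Empirical Bayes Estimator

We measure the loss from using $\hat\lambda_{\rm LVA}$ by the Bayes factor $Z(\hat\lambda)/Z(\hat\lambda_{\rm LVA})$. Let $R_d$ be its supremum over all data sets with $d$ parameters. Let $R_d^\infty$ be its supremum over those with $\hat\lambda_{\rm LVA}=\infty$, for which the LVA discards all variables. Put
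$$\nu_*=\frac e{2\pi-e},\qquad\text{so that}\qquad\sqrt{\nu_*}=0.8732\ldots.$$

**Theorem 2:** The following upper bounds hold for every $d$, and the lower bounds hold as $d\to\infty$:
$$(\sqrt{\nu_*}-o(1))\,c_*^{-d}\le R_d\le c_*^{-d}, \tag{12}$$
$$(\sqrt{\nu_*}-o(1))\,(c_0/c_*)^d\le R_d^\infty\le(c_0/c_*)^d. \tag{13}$$
Furthermore, for every $d\ge2$ and $K>0$, there is a data set with $\hat\lambda_{\rm LVA}<\infty$ and $\hat\lambda\ge K\hat\lambda_{\rm LVA}$.

By (12), the worst-case loss is $\log(1/c_*)=0.283\ldots$ nats per parameter, up to an additive constant independent of $d$.

The last assertion shows that the factor 2 of [5] is special to $d=1$. The opposite comparison also fails. Since $c_0/c_*=1.009\ldots>1$, (13) gives data sets with $\hat\lambda<\hat\lambda_{\rm LVA}=\infty$ for all large $d$. On these data sets, the LVA discards all variables although the exact Bayes factor against doing so is exponentially large.

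(Proof of Theorem 2)

Theorem 1 gives
$$Z(\hat\lambda)\le c_*^{-d}\,\underline Z(\hat\lambda_{\rm LVA}). \tag{14}$$
The upper bound in (12) follows from $\underline Z\le Z$, and that in (13) follows from (4).

The lower bounds need a new construction, because the example in Sect. 3 does not control where the maxima in $\lambda$ lie. We use two lemmas, proved in Appendices A and B. The first shows that (14) is nearly attained.

**Lemma 2:** For all large $d$, there is a data set with $\operatorname{rank}\Phi<d$ such that $\infty$ is the only maximizer of $\underline Z$ and
$$\frac{\max Z}{\max\underline Z}\ge(\sqrt{\nu_*}-o(1))\,c_*^{-d}.$$

The second converts a gap between the two maxima into a wrong choice of $\lambda$.

**Lemma 3:** Let $(\Phi_0,y_0)$ be a data set with $\operatorname{rank}\Phi_0<d$, marginal likelihood $Z_0$ and LVA $\underline Z_0$. Let $1<\Gamma<\max Z_0/\max\underline Z_0$ and $K>0$. Then there is a data set with $d$ parameters for which, for all choices of the maximizers,
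$$Z(\hat\lambda)\ge\Gamma Z(\hat\lambda_{\rm LVA}),\qquad \hat\lambda_{\rm LVA}<\infty,\qquad \hat\lambda\ge K\hat\lambda_{\rm LVA}.$$

Lemma 2 and (4) give the lower bound in (13). Applying Lemma 3 to the data set of Lemma 2 gives the lower bound in (12).

Finally, let $d\ge2$, let $\Phi_0$ have rank one, and let $y_0=0$. Then $G$ is largest at $\gamma=0$, so (3) and (4) give $\max Z_0/\max\underline Z_0=c_0^{-d}>1$. Lemma 3 now yields the last assertion. □

Inequality (14) also controls the approximate posterior $q$. The integrand of (2) is at most that of (1), so $q$ is at most $Z/\underline Z$ times the exact posterior density.

**Corollary 2:** If $\hat\lambda_{\rm LVA}<\infty$, the LVA posterior at $\hat\lambda_{\rm LVA}$ satisfies $q(w)\le c_*^{-d}\,p(w|y,\hat\lambda_{\rm LVA})$ for all $w$. In particular, its Kullback–Leibler divergence $\mathbb E_q\log(q/p)$ is at most $0.284\,d$.

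## 5. Numerical Evaluation

We illustrate (5) in the one-parameter model with $L(w)=e^{-w^2/2}$. Here $Z(\lambda)=\sqrt{\pi/2}\,\lambda\operatorname{erfcx}(\lambda/\sqrt2)$, where $\operatorname{erfcx}(t)=e^{t^2}\operatorname{erfc}(t)$ [5]. Solving (6) gives $\underline Z(\lambda)=\sqrt{\pi/2}\,\theta e^{-\theta/2}$ with $\theta=\lambda(\sqrt{\lambda^2+4}-\lambda)/2$.

**Table 1** The three terms of (5).

| $\lambda$ | 0.5 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\underline Z(\lambda)$ | 0.403 | 0.569 | 0.686 | 0.738 | 0.760 |
| $Z(\lambda)$ | 0.438 | 0.656 | 0.843 | 0.947 | 1.000 |
| $c_*^{-1}\underline Z(c_*\lambda)$ | 0.445 | 0.668 | 0.859 | 0.960 | 1.009 |

At these points, the usual lower bound is too small by 8% to 24%, whereas the upper bound is within 2% of the exact value.

## 6. Discussion

### 6.1 Separate Regularization Parameters

In automatic relevance determination, each coefficient has its own $\lambda_j$. Then (3) holds with $\lambda_j$ in the $j$th coordinate, and each factor $\kappa$ can be maximized separately. Taking suprema over all hyperparameters gives
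$$\sup\underline Z=c_0^d\sup G\ge c_0^d\sup Z,$$
with equality for $y=0$. The largest possible ratio of the two maxima is therefore $c_0^{-d}$, where $1/c_0=1.315\ldots$.

For $d=1$ the two settings coincide, so $R_1\le1/c_0$. Theorem 2 shows that the base for a shared parameter is the larger number $1/c_*=1.327\ldots$. Extrapolating from the one-parameter estimator would thus give a false bound.

### 6.2 Group and Total Variation Penalties

Let $h(w)=\sum_g\|B_gw\|_2$ for finitely many nonzero matrices $B_g$, and assume that $\Phi^\top\Phi+\sum_gB_g^\top B_g$ is positive definite. This covers the group lasso with arbitrary overlaps, isotropic total variation, and $L_1$ trend filtering, for which approximate empirical Bayes estimation is studied in [15]. Define
$$J_h(\lambda)=\int L(w)e^{-\lambda h(w)}dw,\qquad \underline J_h(\lambda)=\sup_\xi\int L(w)e^{-\lambda\sum_gQ(\|B_gw\|_2,\xi_g)}dw.$$

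**Theorem 3:** For every such penalty and every $\lambda>0$,
$$\underline J_h(\lambda)\le J_h(\lambda)\le\underline J_h(c_*\lambda).$$

The prior is normalized by a multiple of $\lambda^r$, where $r=\operatorname{rank}\sum_gB_g^\top B_g$. Hence (5) holds with $r$ in place of $d$, regardless of the number and sizes of the groups.

(Proof of Theorem 3)

The first inequality follows from $Q(t,\xi)\ge|t|$. For the second, fix $\eta>0$. The Euclidean norm of $x$ is a constant multiple of the average of $|z^\top x|$ over unit vectors $z$. Discretizing this average gives finitely many nonzero vectors $z_{gi}$ in the range of $B_g$ such that
$$\|x\|_2\le\sum_i|z_{gi}^\top x|\le(1+\eta)\|x\|_2$$
on that range. Define $J$ and $\underline J$ as in Sect. 3 with the vectors $\ell_{gi}=B_g^\top z_{gi}$.

Given $\xi_{gi}>0$, put $\xi_g=\sum_i\xi_{gi}$. The Cauchy–Schwarz inequality gives $\|B_gw\|_2^2\le\xi_g\sum_i(\ell_{gi}^\top w)^2/\xi_{gi}$, and so
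$$Q(\|B_gw\|_2,\xi_g)\le\sum_iQ(\ell_{gi}^\top w,\xi_{gi}).$$
Thus $\underline J\le\underline J_h$, and (10) yields
$$J_h((1+\eta)\lambda)\le J(\lambda)\le\underline J(c_*\lambda)\le\underline J_h(c_*\lambda).$$
Letting $\eta\to0$ completes the proof by monotone convergence. □

### 6.3 Comparison with a Moment Argument

A weaker form of (10) can be obtained without the Brascamp–Lieb inequality. Jensen's inequality under the exact posterior, with $\xi_j^2=\mathbb Ew_j^2$, gives $J(\lambda)\le\underline J(c\lambda)$ whenever $c\sqrt{\mathbb Ew_j^2}\le\mathbb E|w_j|$ for all $j$. The posterior is log-concave, so this condition holds for some absolute $c>0$.

However, the Laplace distribution itself forces $c\le1/\sqrt2<c_*$ in that argument. The resulting bound on $R_d$ is too large by a factor exponential in $d$.

## 7. Conclusion

Rescaling the regularization parameter by $\sqrt{1-e/(2\pi)}$ turns the LVA into an upper bound of the marginal likelihood for every design, and this factor is optimal. The comparisons between the exact and approximate estimates found in the one-parameter model do not extend to general designs. The Bayes factor between them is nevertheless at most $(1-e/(2\pi))^{-d/2}$, which is sharp up to a constant. We have not determined that constant, which is asymptotically between $0.873$ and $1$.

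## Appendix A: Proof of Lemma 2

We observe the sum of $N$ coefficients precisely, and observe each of the other $k$ coefficients to be zero. The first observation produces the exponential tilt that was extremal in Sect. 3, and the others balance its effect on $\lambda$.

Put
$$N=\lfloor\nu_*d\rfloor,\qquad k=d-N,\qquad \nu=N/d,\qquad x=\sqrt{d^2-N^2},$$
with $d$ large enough that $N\ge2$. Let $\varphi(\cdot\,;v)$ be the density of $\mathcal N(0,v)$, and take
$$L(w)=\varphi\Big(x-\sum_{j\le N}w_j;\sigma^2\Big)\prod_{j>N}\varphi(w_j;\omega^2).$$
This is the likelihood of a data set of rank $k+1<d$. Define
$$U=2^{-d}(e\nu)^{-d/2}(2\pi)^{(N-1)/2}N^{k/2}\Big(\frac{k+1}{ex^2}\Big)^{(k+1)/2}.$$
For each $\sigma$, choose $\omega$ so that
$$\underline Z(\infty)=c_0^d\,\varphi(x;\sigma^2)(2\pi\omega^2)^{-k/2}=(1+1/d)\,U. \tag{A·1}$$

We first fix $d$ and let $\sigma\to0$. Then $\omega\to0$ faster than any power of $\sigma$. Write $\bar\gamma=N^{-1}\sum_{j\le N}\gamma_j$ and $v=\sigma^2+N\bar\gamma$. By (3),
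$$\underline Z_\xi(\lambda)=\varphi(x;v)\prod_{j>N}\varphi(0;\omega^2+\gamma_j)\prod_{j=1}^d\kappa(\lambda^2\gamma_j). \tag{A·2}$$

**(i) The LVA for $\lambda\le\sigma^{-3}$.** We have $\kappa(\lambda^2\gamma)\varphi(0;\omega^2+\gamma)\le\lambda/2$, and $\kappa$ is log-concave. Hence
$$\underline Z_\xi(\lambda)\le(\lambda/2)^k\kappa(\lambda^2\bar\gamma)^N\varphi(x;v). \tag{A·3}$$
If $\bar\gamma\le\sigma$, this is at most $\sigma^{-3k}\sup_{v\le\sigma^2+N\sigma}\varphi(x;v)$, which tends to zero.

If $\bar\gamma>\sigma$, then $\bar\gamma\ge v/(N+\sigma)$. As a function of $\lambda>0$, the right-hand side of (A·3) is largest at $\lambda^2=1/(\nu\bar\gamma)$. Therefore
$$\underline Z_\xi(\lambda)\le2^{-d}(e\nu)^{-d/2}(2\pi)^{N/2}\,\bar\gamma^{-k/2}\varphi(x;v)\le(1+\sigma/N)^{k/2}U,$$
where we maximized $v^{-(k+1)/2}e^{-x^2/(2v)}$ at $v=x^2/(k+1)$. By (A·1), $\underline Z(\lambda)<\underline Z(\infty)$ throughout this range for small $\sigma$.

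**(ii) The LVA for $\sigma^{-3}<\lambda<\infty$.** Put $\alpha=x^2/(\sigma^4\lambda^2)$ and $\beta=1/(\omega\lambda)^2$. Uniformly in this range, $\alpha\to0$ and $\beta/\alpha\to\infty$. We use
$$\varphi(x;\sigma^2+z)\le\varphi(x;\sigma^2)e^{x^2z/(2\sigma^4)}\quad(z\ge0),\qquad \sup_\tau\kappa(\tau)e^{\alpha\tau/2}=\frac{c_0}{\sqrt{1-\alpha}},$$
and, by splitting at $\tau=1/2$,
$$\sup_\tau\frac{\kappa(\tau)}{\sqrt{1+\beta\tau}}\le\max\Big\{\kappa(1/2),\ \frac{c_0}{\sqrt{1+\beta/2}}\Big\}.$$
Since $k\ge1$, (A·2) gives
$$\frac{\underline Z(\lambda)}{\underline Z(\infty)}\le(1-\alpha)^{-N/2}\max\Big\{\frac{\kappa(1/2)}{c_0},\ \frac1{\sqrt{1+\beta/2}}\Big\}.$$
For small $\sigma$ this is below $1$, because $\kappa(1/2)<c_0$ and $(1-\alpha)^{-N}\le1+2N\alpha<1+\beta/2$.

By (i) and (ii), $\infty$ is the only maximizer of $\underline Z$, and $\max\underline Z=(1+1/d)U$.

**(iii) The exact marginal likelihood.** As $\sigma\to0$, $Z(1)$ tends to $Z^\circ=2^{-k}f_N(x)$, where $f_N$ is the density of a sum of $N$ independent standard Laplace variables. It remains to evaluate $Z^\circ/U$ as $d\to\infty$.

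Put $a=\sqrt{(1-\nu)/(1+\nu)}$, so that $ax=k$. The tilted density $\frac12(1-a^2)e^{at-|t|}$ is that of $T_1/(1-a)-T_2/(1+a)$ for independent standard exponential variables $T_1,T_2$. It has mean $x/N$ and variance $V=(1+\nu)/\nu^2$. If $\tilde f_N$ is its $N$-fold convolution, then
$$f_N(x)=(1-a^2)^{-N}e^{-k}\tilde f_N(x).$$

Let $\chi$ be the characteristic function of the centered tilted variable. Then $|\chi(t)|\le(1+t^2/4)^{-1}$, and hence $|\chi(t/\sqrt N)|^N\le(1+t^2/4)^{-1}$. Since $a$ converges to a point of $(0,1)$, we also have $\chi(t/\sqrt N)^N-e^{-Vt^2/2}\to0$ for each $t$. Fourier inversion and dominated convergence give $\tilde f_N(x)\sim(2\pi NV)^{-1/2}$. Thus
$$Z^\circ\sim2^{-d}\Big(\frac{1+\nu}\nu\Big)^Ne^{-k}\sqrt{\frac\nu{2\pi d(1+\nu)}}.$$
Using $x^2=kd(1+\nu)$ and $(1+1/k)^{(k+1)/2}\to\sqrt e$, we also find
$$U\sim2^{-d}(e\nu)^{-d/2}(2\pi)^{(N-1)/2}e^{-k/2}\Big(\frac\nu{1+\nu}\Big)^{k/2}\frac1{\sqrt{d(1+\nu)}}.$$
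Dividing these expressions yields
$$\frac{Z^\circ}U\sim\sqrt\nu\,e^{d\Psi(\nu)/2},\qquad \Psi(\nu)=\log(1+\nu)+\nu\log\frac{e(1+\nu)}{2\pi\nu}.$$

The derivative $\Psi'(\nu)=\log\{e(1+\nu)/(2\pi\nu)\}$ vanishes at $\nu_*$, and $\Psi(\nu_*)=\log(1+\nu_*)=-2\log c_*$. Since $|\nu-\nu_*|\le1/d$, we have $\Psi(\nu)=\Psi(\nu_*)+O(d^{-2})$. Therefore $Z^\circ/U\sim\sqrt{\nu_*}\,c_*^{-d}$.

For each $d$, choose $\sigma$ so small that (i) and (ii) apply and $Z(1)\ge(1-1/d)Z^\circ$. This proves the lemma. □

## Appendix B: Proof of Lemma 3

We add weak observations that create a new peak at a very small $\lambda$, where the LVA is almost exact. Its height is placed between the two original maxima.

Choose $P$ with
$$\max\underline Z_0<P<\max Z_0/\Gamma.$$
Let $r=\operatorname{rank}\Phi_0\ge1$, and let $u$ be a unit vector in $\ker\Phi_0$. For $b\ge2$ and $0<\epsilon\le b^{-2}$, append the rows $\epsilon I$ to $\Phi_0$ and the responses $bu$ to $y_0$. With a suitable constant factor, the new likelihood is
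$$L(w)=L_0(w)\exp\left(\epsilon b\,u^\top w-\tfrac12\epsilon^2\|w\|^2\right)=L_0(w)\exp\left(\tfrac12b^2-\tfrac12\|\epsilon w-bu\|^2\right).$$

Below, $C$ denotes positive constants depending only on the original data set. Select $r$ linearly independent columns of $\Phi_0$, bound their prior densities by $\lambda/2$, and integrate $L_0$ over their coefficients. This gives
$$Z_0(\lambda)\le C\lambda^r. \tag{B·1}$$
Put $\delta=b^{-1/2}$, and divide the range of $\lambda$ into
$$I_1=(0,\delta\epsilon],\qquad I_2=(\delta\epsilon,b^2\epsilon),\qquad I_3=[b^2\epsilon,\infty].$$

**(i) The range $I_1$.** Let $M(\epsilon)=\sup_{I_1}Z$. We claim that
$$C^{-1}b^{-d}\epsilon^re^{b^2/2}\le M(\epsilon)\le C\epsilon^re^{b^2/2}. \tag{B·2}$$
The upper bound follows from $L\le e^{b^2/2}L_0$ and (B·1). For the lower bound, take $\lambda=\epsilon/b\in I_1$ and restrict (1) to
$$w=(bu+z)/\epsilon+z',\qquad z\in\ker\Phi_0,\quad z'\perp\ker\Phi_0,\quad \|z\|,\|z'\|\le1.$$
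This set has volume at least $C^{-1}\epsilon^{r-d}$. On it, $L_0(w)=L_0(z')\ge C^{-1}$, $\|\epsilon w-bu\|^2\le2$, and $\lambda\|w\|_1\le2\sqrt d$. This proves (B·2).

For fixed $b$, the map $(t,\epsilon)\mapsto Z(t\epsilon)$, extended by zero at $t=0$, is continuous on $[0,\delta]\times(0,b^{-2}]$. Hence $M$ is continuous. By (B·2), $M(\epsilon)\to0$ as $\epsilon\to0$, while $M(b^{-2})>P$ for large $b$. We may therefore choose $\epsilon=\epsilon(b)$ with $M(\epsilon)=P$. From now on, let $b\to\infty$ with this choice.

Since $\Phi^\top\Phi\succeq\epsilon^2I$, (9) gives $s_j\le1/\epsilon$. By (11), $\log(Z/\underline Z)\le d\delta/2$ on $I_1$. Consequently, $\sup_{I_1}\underline Z\to P$.

**(ii) The range $I_2$.** Completing the square, and using $u^\top w\le\|w\|_1$ and $\delta\epsilon\le\lambda$, we have
$$\epsilon b\,u^\top w-\tfrac12\epsilon^2\|w\|^2\le\tfrac12(b-\delta/2)^2+\tfrac\lambda2\|w\|_1.$$
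By (B·1) and (B·2), uniformly on $I_2$,
$$Z(\lambda)\le2^de^{(b-\delta/2)^2/2}Z_0(\lambda/2)\le CP\,b^{2r+d}e^{-\sqrt b/2}\to0.$$

**(iii) The range $I_3$.** For finite $\lambda\in I_3$ and every $\xi$,
$$\epsilon b\,u^\top w\le\frac\lambda b\|w\|_1\le\frac\lambda b\sum_jQ(w_j,\xi_j).$$
Substitution into (2) gives
$$\underline Z(\lambda)\le(1-1/b)^{-d}\,\underline Z_0\big((1-1/b)\lambda\big)\le(1-1/b)^{-d}\max\underline Z_0.$$
This also holds at $\lambda=\infty$ by continuity. The right-hand side tends to $\max\underline Z_0<P$.

By (i)–(iii), for large $b$ every maximizer of $\underline Z$ lies in $I_1$. Hence $\hat\lambda_{\rm LVA}\le\delta\epsilon$ and $Z(\hat\lambda_{\rm LVA})\le P$.

On the other hand, $\epsilon b\to0$, so $L\to L_0$ pointwise. Fatou's lemma at each fixed $\lambda$ gives
$$\liminf_{b\to\infty}\max Z\ge\max Z_0>\Gamma P.$$
Thus $Z(\hat\lambda)>\Gamma P\ge\Gamma Z(\hat\lambda_{\rm LVA})$ for large $b$. Since $Z\le P$ on $I_1\cup I_2$ for large $b$, we also have $\hat\lambda\in I_3$. Therefore $\hat\lambda\ge b^{5/2}\hat\lambda_{\rm LVA}\ge K\hat\lambda_{\rm LVA}$. □
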